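# A water-filling solution to quantum process tomography: exact minimax error and optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao et al. bounded the Frobenius error of a two-stage estimator for quantum process tomography with arbitrary input states and measurements. We replace its second stage by a finite water-filling procedure of the same complexity. The factor $\sqrt{dM}\operatorname{Tr}F$ in their bound then becomes $2$, where $d$ is the dimension, $M$ the number of input states and $F$ the success operator of the process. For every design we find the exact large-sample minimax risk. We also determine the true dimension dependence of the original estimator. For symmetric designs with $d^4\ll N_t\ll d^6$ copies in total, the minimax mean squared error over trace-preserving processes is $(\sqrt{32/27}+o(1))\,d^3/\sqrt{N_t}$, and a similar formula holds with loss. Finally, symmetric input states are optimal in the large-sample limit but strictly suboptimal in this range.

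## I. Introduction

Quantum process tomography (QPT) reconstructs an unknown process from its action on known states. In the standard scheme, each of $M$ input states is sent through the process $N$ times, and the outputs are measured with $J$ POVMs having $L$ elements in total. Linear inversion of the data is usually unphysical and must be corrected.

Xiao et al. [1] proposed a two-stage solution (TSS) of cost $O(MLd^2)$ for trace-preserving (TP) and non-TP processes. Their main theorem is the asymptotic bound

$$
\mathbb E\|\hat X-X\|=O\left(\sqrt{dM}\,\operatorname{Tr}F\,\sqrt{\frac{J\operatorname{Tr}((C^\dagger C)^{-1})\operatorname{Tr}((V^*V^T)^{-1})}{N}}\right).\tag{1}
$$

Here $X$ is the process matrix and $F=\operatorname{Tr}_1X$. The columns of $V$ are the vectorized inputs, and the rows of $C$ are the vectorized POVM elements. They optimized the design by minimizing (1), and left the correct dependence on $d$ open.

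Iterative projection onto the physical set was developed in [2], [3]. For mutually unbiased bases (MUB) and $N_t=MN$ copies, Surawy-Stepney et al. [3] obtained squared error $O(\operatorname{rank}(X)d^4\log d/N_t)$. The normalization used by the TSS also appears in [4]. Afham, Sen and Tomamichel [5] proved that it loses at most a factor $2$ in Bures distance. The order of the diamond-norm sample complexity was found in [6], [7], and its dependence on the rank, up to a logarithm, in [8]. Exact error formulas for linear estimators go back to [9]–[11]. To our knowledge, none of these works gives a non-iterative correction with dimension-free Frobenius loss, or a sharp minimax constant in high dimension.

Our contributions are as follows.

1. We give a direct physical estimator of cost $O(MLd^2)$ for which (1) holds at every $N$, with $\sqrt{dM}\operatorname{Tr}F$ replaced by $2$. We find the large-sample minimax constant of every design, and show that the estimator comes within a factor $2$ of it in root mean square (Theorem 1).
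2. We settle the dimension dependence of the TSS itself (Theorem 2).
3. We find the exact minimax risk of symmetric designs in a range where linear inversion is far from optimal (Theorem 3).
4. We show that, in this range, the input states called optimal in [1] can be strictly improved upon (Theorem 4).

For TP processes with MUB inputs and measurements, the worst-case squared errors compare as follows.

| Quantity | Value |
|---|---|
| Square of (1) | $O(d^{12}/N_t)$ |
| TSS, $N_t\gg d^7$ | $\Theta(d^8/N_t)$ |
| Iterative projection [3] | $O(d^6\log d/N_t)$ |
| Water-filling, every $N$ | at most $4d^2(d^2+d-1)^2/N_t$ |
| Minimax, $d$ fixed and $N\to\infty$ | $\sim d(d+1)(d^2-1)(d^2+d-1)/N_t$ |
| Minimax, $d^4\ll N_t\ll d^6$ | $\sim\sqrt{32/27}\,d^3/\sqrt{N_t}$ |

Section II fixes the model. Section III presents the algorithm, and Section IV counts its cost. Section V contains the error analysis, and Section VI treats the design. Section VII concludes. The random matrix estimates are in the Appendix.

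*Notation.* The Frobenius, trace and operator norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and $\langle A,B\rangle=\operatorname{Tr}A^\dagger B$. Scalar functions, such as $x_+=\max(x,0)$, act on Hermitian matrices through their eigenvalues. We write $a\lesssim b$ for an inequality up to an absolute constant, and $a\ll b$ for $a/b\to0$.

## II. Preliminaries and quantum process tomography

### A. The model

A *process* is a matrix $X\ge0$ on $\mathbb C^d\otimes\mathbb C^d$, output factor first, with $F=\operatorname{Tr}_1X\le I$. It is TP if $F=I$. For an input $\rho_m$, put $R_m=\rho_m^T$. The output is $\sigma_m=\operatorname{Tr}_2[X(I\otimes R_m)]$. The $j$-th POVM has nonzero elements $P_{ij}$. The inputs span the Hermitian matrices, and so do the POVM elements.

A *round* uses every pair $(m,j)$ once. Outcome $i\ge1$ has probability $\operatorname{Tr}(\sigma_mP_{ij})$. With probability $1-\operatorname{Tr}\sigma_m$ the copy is lost, which we record as outcome $0$. The experiment consists of $n=N/J$ independent rounds. The minimax risk of a class $\mathcal K$ is

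$$
\mathcal R(\mathcal K)=\inf_{\hat X}\sup_{X\in\mathcal K}\mathbb E\|\hat X-X\|^2,
$$

where the infimum runs over all estimators.

### B. Linear estimates

Let $\Gamma(B)=\sum_m\operatorname{Tr}(R_mB)R_m$ and $\tilde R_m=\Gamma^{-1}(R_m)$. Then $X=\sum_m\sigma_m\otimes\tilde R_m$, and

$$
\gamma\triangleq\sum_m\|\tilde R_m\|^2=\operatorname{Tr}\Gamma^{-1}=\operatorname{Tr}((V^*V^T)^{-1}).
$$

A *dual* is a family $Q$ of Hermitian matrices with $\sum_{i,j}\operatorname{Tr}(BP_{ij})Q_{ij}=B$ for all $B$. From the observed frequencies $\hat p_{m,ij}$ we form the unbiased estimate

$$
\hat X_{\rm L}=\sum_{m,i,j}\hat p_{m,ij}\,Q_{ij}\otimes\tilde R_m .
$$

Different inputs give independent data. Hence

$$
\mathbb E\|\hat X_{\rm L}-X\|^2=\frac1N\sum_m\|\tilde R_m\|^2\,v(Q,\sigma_m),\tag{2}
$$

where, with $p_{ij}=\operatorname{Tr}(\sigma P_{ij})$,

$$
v(Q,\sigma)=J\sum_j\Big(\sum_ip_{ij}\|Q_{ij}\|^2-\Big\|\sum_ip_{ij}Q_{ij}\Big\|^2\Big).
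$$

The least squares estimate of [1] corresponds to the canonical dual $Q^\circ$. It satisfies $\sum\|Q^\circ_{ij}\|^2=\operatorname{Tr}((C^\dagger C)^{-1})$, and so

$$
v(Q^\circ,\sigma)\le J\operatorname{Tr}((C^\dagger C)^{-1}).\tag{3}
$$

### C. Symmetric designs

A family of rank-one projectors $P$ is a *2-design* if the average of $\operatorname{Tr}(BP)P$ equals $(B+\operatorname{Tr}(B)I)/(d(d+1))$ for all $B$. We call a design *symmetric* if the inputs form a 2-design, each POVM is an orthonormal basis, and the $Jd$ POVM elements form a 2-design. Examples are SIC or MUB inputs with MUB measurements, the optimal designs exhibited in [1].

For symmetric designs we always use $Q^\circ$. Here

$$
Q^\circ_{ij}=\frac{(d+1)P_{ij}-I}{J},\qquad \tilde R_m=\frac dM\big((d+1)R_m-I\big).
$$

Thus $v(Q^\circ,\sigma)\le(d^2+d-1)\operatorname{Tr}\sigma$, and (2) gives

$$
\mathbb E\|\hat X_{\rm L}-X\|^2\le d(d^2+d-1)^2\operatorname{Tr}F/N_t.\tag{4}
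$$

## III. Two-stage solution with water-filling

Stage 1 produces a matrix $\hat G\ge0$. Unless stated otherwise, $\hat G=(\hat X_{\rm L})_+$, as in [1].

Stage 2 enforces the partial trace constraint. It lowers a threshold through the spectrum of $\hat G$, and closes each input direction as soon as that direction is full. Put $\hat F(t)=\operatorname{Tr}_1(\hat G-t)_+$. Start from $h_0=\|\hat G\|_\infty$ and $q_0=S_0=I_d$. For $a=1,\dots,d$, do the following.

1. Let $h_a$ be the smallest $t\in[0,h_{a-1}]$ for which
$$S_{a-1}-q_{a-1}\big(\hat F(t)-\hat F(h_{a-1})\big)q_{a-1}\ge0,$$
and let $S_a$ be this matrix at $t=h_a$.
2. Choose a unit vector $e_a$ in the range of $q_{a-1}$, with $S_ae_a=0$ if $h_a>0$. Set $q_a=q_{a-1}-e_ae_a^\dagger$.

The required vector exists. As long as the levels are positive, induction shows that $S_{a-1}$ is supported on the range of $q_{a-1}$. If $S_a$ were positive definite on that range, a positive $h_a$ would not be minimal.

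The output is

$$
\mathcal W(\hat G)=\sum_{a=1}^d(I\otimes q_{a-1})\big[(\hat G-h_a)_+-(\hat G-h_{a-1})_+\big](I\otimes q_{a-1}).\tag{5}
$$

For diagonal $\hat G$, this is ordinary water-filling for each input separately. The nested projectors are reminiscent of Cuculescu's stopping projections [12].

**Proposition 1.** *For every $\hat G\ge0$, the matrix $\mathcal W(\hat G)$ is a process, and every process $X$ satisfies*

$$
\|\mathcal W(\hat G)-X\|\le2\|\hat G-X\|.
$$

*Proof.* Each term of (5) is positive semidefinite, and the partial traces telescope to $I-S_d\le I$. Thus $\mathcal W(\hat G)$ is a process. If $h_a>0$, then $S_de_a=0$, because all later updates are supported on the range of $q_a$.

For $A,B\ge0$, define

$$
A\ominus B=\int_0^\infty\mathbf 1(B\le t)\,\mathbf 1(A>t)\,\mathbf 1(B\le t)\,dt\ \ge0 .
$$

Its block between the eigenspaces of $B$ with eigenvalues $b$ and $b'$ is the corresponding block of $(A-\max(b,b'))_+$. With $\Pi_a=I\otimes e_ae_a^\dagger$ and $H=\sum_ah_a\Pi_a$, formula (5) reads $\mathcal W(\hat G)=\hat G\ominus H$. In particular,

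$$
\operatorname{Tr}\big[\Pi_a(\hat G-h_a)_+\big]=1\quad\text{whenever }h_a>0.\tag{6}
$$

Let $\hat G=\sum_i\lambda_iv_iv_i^\dagger$ in an orthonormal eigenbasis, and let $\pi_{ai}=v_i^\dagger\Pi_av_i$. Put

$$
\Delta=\hat G-\hat G\ominus H,\qquad K=H-H\ominus\hat G,\qquad\Psi=\sum_{a,i}\pi_{ai}\min(h_a,\lambda_i)^2 .
$$

For $h_a\ge h_b$ we have $\Pi_a\Delta\Pi_b=\Pi_a\min(\hat G,h_a)\Pi_b$. Since $\Delta$ is Hermitian,

$$
\|\Delta\|^2\le2\sum_a\|\Pi_a\min(\hat G,h_a)\|^2=2\Psi .
$$

Exchanging the roles of $\hat G$ and $H$ gives $\|K\|^2\le2\Psi$.

Let $X'$ be any process. From $K\le H$, $\operatorname{Tr}_1X'\le I$ and (6),

$$
\langle K,X'\rangle\le\langle H,X'\rangle\le\sum_ah_a=\sum_{a,i}\pi_{ai}h_a(\lambda_i-h_a)_+ .
$$

Also $\langle K,\hat G\rangle=\sum_{a,i}\pi_{ai}\lambda_i\min(h_a,\lambda_i)$. Since $\lambda\min(h,\lambda)-h(\lambda-h)_+=\min(h,\lambda)^2$, we obtain

$$
\langle K,\hat G-X'\rangle\ge\Psi .
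$$

Let $E=\hat G-X$. Taking $X'=X$ and $X'=\mathcal W(\hat G)$ gives $\langle K,E\rangle\ge\Psi$ and $\langle K,\Delta\rangle\ge\Psi$. Therefore

$$
\begin{aligned}
\|E-\Delta\|^2&\le\|E-\Delta\|^2+\tfrac13\|3E+\Delta-2K\|^2\\
&=4\|E\|^2+\tfrac43\|\Delta\|^2+\tfrac43\|K\|^2-4\langle K,E\rangle-\tfrac43\langle K,\Delta\rangle\le4\|E\|^2 .
\end{aligned}
$$

Finally, $E-\Delta=\mathcal W(\hat G)-X$. ∎

Our estimate is $\hat X=\mathcal W(\hat G)$. If $X$ is known to be TP, we add $(I/d)\otimes S_d\ge0$. This is the orthogonal projection onto the affine space $\operatorname{Tr}_1X'=I$, so it cannot increase the error.

## IV. Computational complexity and storage requirements

**Step 1.** Forming $\hat X_{\rm L}$ costs $O(MLd^2)$, as in [1]. A dual other than $Q^\circ$ depends only on the measurements and is computed once beforehand.

**Step 2.** One spectral decomposition gives $\hat G$ and its eigenvectors in $O(d^6)$ operations.

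**Step 3.** The function $\hat F(t)$ is piecewise linear, with breakpoints at the $\lambda_i$. Tabulating it costs $O(d^5)$. Each $h_a$ is found by bisection over the breakpoints, followed by one generalized eigenvalue problem of size at most $d$. All levels together cost $O(d^4\log d)$.

**Step 4.** The row blocks $\Pi_a(\hat G-h_a)_+$ determine $\mathcal W(\hat G)$ and cost $O(d^5)$ each.

Since $M,L\ge d^2$, the total cost is $O(MLd^2)$ and the storage is $O(ML)$. Both agree with the TSS.

## V. Error analysis

### A. Arbitrary designs

Let $\mathcal K$ be the class of all processes or the class of TP processes. Accordingly, let $\mathcal O$ be the set of $\sigma\ge0$ with $\operatorname{Tr}\sigma\le1$ or with $\operatorname{Tr}\sigma=1$. Define

$$
\kappa(Q)=\max_{\sigma\in\mathcal O}v(Q,\sigma),\qquad\kappa=\min_Q\kappa(Q).
$$

The minimum exists. For $\sigma_0$ in the relative interior of $\mathcal O$, the null space of the quadratic form $v(\cdot,\sigma_0)$ is null for every $\sigma$, and $\kappa(\cdot)$ is coercive modulo this space.

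**Theorem 1.** *For every design, every dual $Q$, every $N$ and every $X\in\mathcal K$, the water-filling estimate satisfies*

$$
\mathbb E\|\hat X-X\|^2\le\frac{4\,\kappa(Q)\operatorname{Tr}((V^*V^T)^{-1})}{N}.\tag{7}
$$

*Moreover, $N\mathcal R(\mathcal K)\le\kappa\gamma$ for every $N$, and*

$$
\lim_{N\to\infty}N\mathcal R(\mathcal K)=\kappa\operatorname{Tr}((V^*V^T)^{-1}).\tag{8}
$$

By (3), the choice $Q=Q^\circ$ gives (1) with $2$ in place of $\sqrt{dM}\operatorname{Tr}F$ and no hidden constant.

*Proof.* *Upper bounds.* By (2), $\hat X_{\rm L}$ has risk at most $\gamma\kappa(Q)/N$, which bounds $\mathcal R(\mathcal K)$. Taking the positive part projects onto a convex set containing $X$, so it does not increase the error. Proposition 1 now gives (7).

*A least favourable output.* Fix $\sigma$ in the relative interior of $\mathcal O$. For every possible outcome, including loss in the non-TP case, let $s_{ij}=\nabla p_{ij}/p_{ij}$. The gradient is taken in the tangent space of $\mathcal O$. The Fisher information per copy is the operator

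$$
\mathcal I_\sigma=\frac1J\sum_{i,j}p_{ij}\,s_{ij}\langle s_{ij},\cdot\rangle .
$$

As in the theory of optimal duals [9], [11], put $Q_{ij}=(\sigma+\mathcal I_\sigma^{-1}s_{ij})/J$. The probabilities are affine, so $\sum p_{ij}(\sigma')Q_{ij}=\sigma'$ for every $\sigma'\in\mathcal O$. In the non-TP case, taking $\sigma'=0$ shows that $\sum_jQ_{0j}=0$. We may then replace $Q_{ij}$ by $Q_{ij}-Q_{0j}$ without changing the mean or the variance. In both cases we obtain a dual with $v(Q,\sigma)=\operatorname{Tr}\mathcal I_\sigma^{-1}$.

The function $v$ is convex in $Q$ and concave in $\sigma$, and $\mathcal O$ is compact. Sion's minimax theorem gives $\kappa=\max_\sigma\inf_Qv(Q,\sigma)$. The inner infimum is concave in $\sigma$, so its supremum over the relative interior is also $\kappa$. Hence

$$
\kappa\le\sup_\sigma\operatorname{Tr}\mathcal I_\sigma^{-1}.
$$

*Lower bound.* The process $\sigma\otimes I$ lies in the relative interior of $\mathcal K$, and all its outputs equal $\sigma$. The Fisher information of the experiment at this point is therefore $N\,\mathcal I_\sigma\otimes\Gamma$. The rounds are i.i.d. samples from a smooth model with positive probabilities. By the local asymptotic minimax theorem [13, Theorem 8.11], the asymptotic quadratic risk is at least the trace of the inverse information:

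$$
\liminf_{N\to\infty}N\mathcal R(\mathcal K)\ge\gamma\operatorname{Tr}\mathcal I_\sigma^{-1}.\tag{9}
$$

Taking the supremum over $\sigma$ proves (8). ∎

### B. The original two-stage solution

With $Q=Q^\circ$ and $\hat F=\operatorname{Tr}_1\hat G$, the estimate of [1] is

$$
\hat X_{\rm TSS}=(I\otimes T)\hat G(I\otimes T),\qquad T=\max(\hat F,1)^{-1/2}.
$$

**Theorem 2.** *For every design, every $N$ and every $X\in\mathcal K$,*

$$
\mathbb E\|\hat X_{\rm TSS}-X\|^2\le\big(1+\sqrt{d\operatorname{Tr}F}\big)^2\gamma\kappa(Q^\circ)/N .
$$

*For symmetric designs this is $O(d^8/N_t)$. Conversely, for symmetric designs with $d\to\infty$ and $N_t\gg d^7$, every unitary process satisfies*

$$
\mathbb E\|\hat X_{\rm TSS}-X\|\ge\Big(\frac4{3\pi}-o(1)\Big)\frac{d^4}{\sqrt{N_t}} .
$$

*Proof.* We have $0\le I-T\le\frac12(\hat F-I)_+$ and $\|(\hat F-I)_+\|\le\|\hat F-F\|\le\sqrt d\,\|\hat G-X\|$. Also $\operatorname{Tr}_1X^2\le\|X\|_\infty F\le(\operatorname{Tr}F)I$. Hence

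$$
\|(I\otimes T)X(I\otimes T)-X\|\le2\|(I\otimes(I-T))X\|\le\sqrt{d\operatorname{Tr}F}\,\|\hat G-X\| .
$$

Since $T$ is a contraction, the upper bound follows from the triangle inequality and (2).

A unitary process has the single nonzero eigenvalue $d$, while $\operatorname{Tr}\hat X_{\rm TSS}\le d$. With eigenvalues in decreasing order,

$$
\|\hat X_{\rm TSS}-X\|\ge d-\lambda_1(\hat X_{\rm TSS})\ge\sum_{i\ge2}\lambda_i(\hat X_{\rm TSS})\ge\lambda_{\min}(T)^2\sum_{i\ge2}\lambda_i(\hat X_{\rm L})_+ .
$$

By (4), $\mathbb E\|\hat F-I\|^2\lesssim d^7/N_t\to0$, so $\lambda_{\min}(T)\to1$ in probability. By Corollary 1 in the Appendix, the empirical spectral distribution of $\sqrt{N_t}\hat X_{\rm L}/d^2$ converges in probability to the semicircle law on $[-2,2]$. The mean of $\min(x_+,2)$ under this law is $4/(3\pi)$, and there are $d^2$ eigenvalues. ∎

Thus the TSS really loses a factor of order $d$, and no sharper analysis of it could give (7).

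### C. Exact minimax risk in high dimension

Let $\mathcal K_\tau$ be the class of processes with a given value $\operatorname{Tr}F=\tau\in(0,d]$. Then $\mathcal K_d$ is the TP class. In a symmetric design, the expected number of detected copies is $\tau N_t/d$. Put $c_*=\sqrt{32/27}$.

**Theorem 3.** *Consider symmetric designs with $d\to\infty$, $MJ\le d^{O(1)}$ and $N/J\to\infty$. If $d^4\ll\tau N_t/d\ll d^6$, then*

$$
\mathcal R(\mathcal K_\tau)=(c_*+o(1))\,\frac{(d\tau)^{3/2}}{\sqrt{N_t}} .
$$

*This risk is attained by an eigenvalue shrinkage $\hat G$ of $\hat X_{\rm L}$, and by the process nearest to $\hat G$. The direct estimate $\mathcal W(\hat G)$ attains it within a factor $4$.*

For SIC or MUB inputs with MUB measurements, the conditions on $MJ$ and $N/J$ hold automatically.

The proof uses the following proposition. For Section VI, we allow an input dimension $d'\in[d/2,d]$, with inputs forming a 2-design in $\mathbb C^{d'}$. In this section $d'=d$. With $\tau=\operatorname{Tr}X$, set

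$$
D=dd',\quad\varepsilon=\sqrt{\tau Dd'/N_t},\quad r=\tau/\varepsilon,\quad A=X/\varepsilon,\quad Y=\hat X_{\rm L}/\varepsilon.\tag{10}
$$

The eigenvalues $a_i\ge0$ of $A$ sum to $r$, and the range in Theorem 3 is $d\ll r\ll d^2$. Define

$$
\ell(a)=\begin{cases}a^2,&a\le1,\\2-a^{-2},&a>1.\end{cases}
$$

The ratio $\ell(a)/a$ has maximum $c_*$, attained only at $\theta=\sqrt{3/2}$.

**Proposition 2.** *Let the design be symmetric and $d\ll r\ll d^2$. There is a smoothing $\eta$ of $\operatorname{sgn}(x)\sqrt{(x^2-4)_+}$ such that, uniformly over processes of trace $\tau$,*

$$
\mathbb E\|\eta(Y)-A\|^2=\sum_i\ell(a_i)+o(r),\qquad\mathbb E\operatorname{rank}\eta(Y)\le\#\{i:a_i>1\}+o(r).\tag{11}
$$

*For each fixed smooth $f$ with compact support in $(2,\infty)$, and with $x_i=a_i+1/a_i$, we also have uniformly*

$$
\mathbb E\operatorname{Tr}f(Y)=\sum_{a_i>1}f(x_i)+o(r),\qquad\mathbb E\operatorname{Tr}Af(Y)=\sum_{a_i>1}\Big(a_i-\frac1{a_i}\Big)f(x_i)+o(r).\tag{12}
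$$

These formulas are familiar for finite-rank signals in invariant noise [14], and the shrinker is the Hermitian version of that in [15]. Gaussian denoising at growing rank is studied in [16], and spectral thresholding in state tomography in [17]. Proposition 2 covers the discrete, signal-dependent noise of QPT, uniformly over all processes. Our lower bound adapts the area argument used in [18].

*Proof of Theorem 3.* Take $\hat G=\varepsilon\,\eta(Y)_+$. By (11), its risk is at most $(c_*+o(1))\varepsilon^2r$, and $\varepsilon^2r=(d\tau)^{3/2}/\sqrt{N_t}$. Projection onto the convex set of processes does not increase the error, and Proposition 1 covers $\mathcal W(\hat G)$. We prove the lower bound in four steps.

**Step 1: the prior.** Fix $\delta\in(0,1)$ and let $k=\lfloor(1-\delta)r/\theta\rfloor$. Let $\Pi$ be a Haar-random projector of rank $k$ on $\mathbb C^D$. Put

$$
B=\theta\Big(\Pi-\frac kDI\Big),\qquad A=\frac rDI+B-\frac Id\otimes\operatorname{Tr}_1B .
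$$

By unitary invariance, $B$ has isotropic covariance on the traceless Hermitian matrices. Hence

$$
\mathbb E\|\operatorname{Tr}_1B\|^2=\mathbb E\|\operatorname{Tr}_2B\|^2=d\,\frac{d^2-1}{d^4-1}\|B\|^2\le\frac{\theta^2k}d.\tag{13}
$$

For each $\Omega=P_{ij}\otimes R_m$, the variable $\operatorname{Tr}\Pi\Omega$ has the Beta$(k,D-k)$ law. For $0<\zeta<1$, its relative deviation from $k/D$ exceeds $\zeta$ with probability $O(e^{-c\zeta^2k})$, where $c>0$ is absolute. Recall that $r\gg d$ and that there are polynomially many $\Omega$. If $\zeta\to0$ slowly enough, Markov's inequality and a union bound show that

$$
\|\operatorname{Tr}_1B\|_\infty/d\le\zeta r/D,\qquad\max_\Omega|\operatorname{Tr}B\Omega|\le\zeta r/D\tag{14}
$$

hold with probability $1-o(1)$.

We condition on (14). For large $d$, we then have $0\le A-\theta\Pi\le(2r/D)I$. Thus $X=\varepsilon A$ belongs to $\mathcal K_\tau$, with $F=(\tau/d)I$. Every detected outcome has probability $(1+O(\zeta))\tau/D$, and the loss probability does not depend on $\Pi$.

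Continue the experiment indefinitely, and let $\mathcal D_s$ be the data of the first $\lfloor sn\rfloor$ rounds. Define

$$
b_d(s)=k^{-1}\,\mathbb E\big\|A-\mathbb E[A\mid\mathcal D_s]\big\|^2 .
$$

These functions are nonincreasing and uniformly bounded. For fixed $s>0$, the scale (10) for $\mathcal D_s$ is $\varepsilon/\sqrt{s+o(1)}$. The matrix $A$ has $k$ eigenvalues $\theta+o(1)$, and the squares of the others sum to $o(k)$. So (11) gives

$$
\limsup_db_d(s)\le b(s)\triangleq\ell(\theta\sqrt s)/s.\tag{15}
$$

**Step 2: an upper bound on the information.** Given the past, the information about $\Pi$ in one round is at most the expected relative entropy from any predicted law. Use the law generated by the posterior mean, and let $\Delta=A-\mathbb E[A\mid\text{past}]$. Since

$$
p\log(p/p')-p+p'\le\frac{(p-p')^2}{2\min(p,p')},
$$

this information is at most

$$
(1+o(1))\frac{D\varepsilon^2}{2\tau}\sum_\Omega\mathbb E(\operatorname{Tr}\Delta\Omega)^2\le(1+o(1))\frac D{2n}\,\mathbb E\big(\|\Delta\|^2+\|\operatorname{Tr}_2\Delta\|^2\big).
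$$

Here we used the 2-design inequality (22) of the Appendix, $\operatorname{Tr}_1\Delta=0$ and $MJ=N_t/n$. By (13), $\mathbb E\|\operatorname{Tr}_2\Delta\|^2=O(k/d)$. For fixed $S$, the chain rule bounds the mutual information by

$$
I(\Pi;\mathcal D_S)\le Dk\Big(\frac12\int_0^Sb_d(s)\,ds+o(1)\Big).\tag{16}
$$

**Step 3: a lower bound on the information.** Suppose that $x=\theta\sqrt S>1$, and form $Y$ from $\mathcal D_S$. Its signal is $x\Pi+o(1)$ in operator norm. Apply (12) with $0\le f\le1$ and $f(x+1/x)=1$. This gives

$$
\mathbb E\operatorname{Tr}f(Y)=k+o(k),\qquad\mathbb E\operatorname{Tr}\Pi f(Y)=k(1-x^{-2})+o(k).
$$

Let $\hat\Pi$ project onto the top $q=\lceil\sqrt{kD}\rceil$ eigenvectors of $f(Y)$. Then $f(Y)\le\hat\Pi+q^{-1}\operatorname{Tr}(f(Y))I$. Hence the variable $w=1-\operatorname{Tr}(\Pi\hat\Pi)/k$ satisfies $\mathbb Ew\le x^{-2}+o(1)$.

For comparison, let $\hat\Pi$ be fixed and let $\Pi=UU^\dagger$ with $U$ a Haar isometry. By the arithmetic-geometric mean inequality, $w^k\ge\det(U^\dagger(I-\hat\Pi)U)$. Realize $U$ as the polar factor of a complex Gaussian $D\times k$ matrix $\Xi$. Then

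$$
\det(\Xi^\dagger(I-\hat\Pi)\Xi)=\det(U^\dagger(I-\hat\Pi)U)\,\det(\Xi^\dagger\Xi),
$$

and the two factors on the right are independent. A complex Wishart determinant with $m$ rows is a product of independent Gamma variables with shapes $m,\dots,m-k+1$. With $\nu=D-q-k$, it follows that

$$
\mathbb E_{\rm Haar}\,w^{-\nu k}\le\prod_{i=1}^k\frac{(k-i)!\,(D-i)!}{(q+k-i)!\,(D-q-i)!}\le\Big(\frac{D^q}{q!}\Big)^k=e^{o(Dk)} .
$$

Our prior has density at most $2$ relative to Haar measure. Apply the Donsker–Varadhan inequality to the joint law of $(\Pi,\hat\Pi)$ and the product of its marginals, with test function $-\nu k\log w$. Together with data processing and Jensen's inequality, it gives

$$
I(\Pi;\mathcal D_S)\ge-\nu k\log\mathbb Ew-o(Dk)\ge Dk\big(\log(\theta^2S)-o(1)\big).\tag{17}
$$

**Step 4: comparison of areas.** Direct integration gives

$$
\frac12\int_0^Sb(s)\,ds=\log(\theta^2S)+\frac1{2\theta^2S}.
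$$

By Helly's theorem, every subsequence of $(b_d)$ has a further subsequence converging pointwise to a nonincreasing function $b_\infty$. By (15), $b_\infty\le b$. By (16) and (17), $\int_0^S(b-b_\infty)\le1/(\theta^2S)$ for all large $S$. Therefore $b_\infty=b$ almost everywhere. Since $b$ is continuous and $b_\infty$ is monotone, $b_d(1)\to b(1)=\ell(\theta)$.

The Bayes risk for $X$ is thus $\varepsilon^2kb_d(1)=(1-\delta+o(1))c_*\varepsilon^2r$. Letting $\delta\to0$ completes the proof. ∎

*Remark 1.* Choosing the symmetric design at random does not lower this risk. Condition the prior only on the first inequality in (14), which does not involve the design. For each design, the resulting Bayes risk is at least $1-o(1)$ times the one just computed.

## VI. Optimization of input states and measurement operators

### A. Large samples

Theorem 1 allows us to optimize the risk itself.

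**Proposition 3.** *For every design,*

$$
\lim_{N\to\infty}N_t\,\mathcal R(\mathcal K_d)\ge d(d+1)(d^2-1)(d^2+d-1),
$$

*with equality for symmetric designs.*

*Proof.* By [1, Theorem 2], $M\gamma\ge d^2(d^2+d-1)$, with equality for 2-designs. Since $\|P_{ij}\|\le\operatorname{Tr}P_{ij}$, we have

$$
\operatorname{Tr}\mathcal I_{I/d}=\frac1J\sum_{i,j}\frac{d\|P_{ij}\|^2-(\operatorname{Tr}P_{ij})^2}{\operatorname{Tr}P_{ij}}\le d(d-1),
$$

a case of the Gill–Massar inequality [19]. Thus $\operatorname{Tr}\mathcal I_{I/d}^{-1}\ge(d^2-1)^2/(d(d-1))$, and (9) gives the lower bound. For symmetric designs, $v(Q^\circ,\sigma)=(d+1)(d-\operatorname{Tr}\sigma^2)\le(d+1)(d^2-1)/d$, so Theorem 1 gives equality. ∎

### B. Moderate samples

The least favourable processes in Theorem 3 have eigenvalues only slightly above the threshold $a=1$. It then pays to spend nearly all copies on a proper subspace of the inputs.

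**Theorem 4.** *There is an absolute constant $c'<c_*$ with the following property. Let $d\to\infty$ through prime powers, with $d^4\ll N_t\ll d^6$. There is a randomized, nonadaptive, ancilla-free protocol, using MUB measurements and at most $N_t$ copies, such that*

$$
\sup_{X\in\mathcal K_d}\mathbb E\|\hat X-X\|^2\le(c'+o(1))\,d^3/\sqrt{N_t}.
$$

*Its risk is therefore asymptotically smaller than that of every estimator based on SIC or MUB inputs and MUB measurements.*

*Proof.* Fix a small $\delta>0$, and put $\alpha=1-\delta$, $\beta=\delta^{5/4}$ and $\zeta=\delta^{1/4}$. By the prime number theorem, there are primes $d'=(\alpha+o(1))d$. Choose $d'$ of the $d$ input basis vectors uniformly at random. Let $\Pi$ be the identity on the output tensored with the projector onto their span.

Experiment 1 spends $(1-\beta)N_t$ copies on the MUB states of this subspace. Experiment 2 spends $\beta N_t$ copies on the MUB states of $\mathbb C^d$. Use the scale $\varepsilon=d^2/\sqrt{N_t}$, with $A=X/\varepsilon$ and $r=d/\varepsilon$. Rounding the dimension and the numbers of rounds changes the bounds below by $o(r)$.

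Let $\hat A_1$ and $\hat A_2$ be the shrinkage estimates of $\Pi A\Pi$ and $A$ given by Proposition 2, both expressed in this scale. Write $E^\perp=E-\Pi E\Pi$. We output the TP process nearest to $\varepsilon\hat A$, where $\hat A=\hat A_1+\hat A_2^\perp$. We have

$$
\|\hat A-A\|^2=\|\hat A_1-\Pi A\Pi\|^2+\|(\hat A_2-A)^\perp\|^2 .
$$

Split $A=A_{\rm s}+A_{\rm b}$ into its spectral parts on $[0,4]$ and $(4,\infty)$. Then $\operatorname{rank}A_{\rm b}\le\operatorname{Tr}A_{\rm b}/4$.

*Error in Experiment 1.* Its scale (10) is $u\varepsilon$, where $u^2=\alpha^3/(1-\beta)$. We have $u^2\ell(x/u)=x^2-\varphi(x)$, where $\varphi(x)=(x-u^2/x)_+^2$ is convex and $\varphi(0)=0$. The function $\ell$ is increasing and at most $2$. So (11) and eigenvalue interlacing give, for fixed $\Pi$,

$$
\mathbb E\|\hat A_1-\Pi A\Pi\|^2\le\|\Pi A_{\rm s}\Pi\|^2-\operatorname{Tr}\varphi(\Pi A_{\rm s}\Pi)+\tfrac{u^2}2\operatorname{Tr}A_{\rm b}+o(r).\tag{18}
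$$

Since $\operatorname{Tr}\varphi$ is convex and $\mathbb E\Pi=\alpha I$,

$$
\mathbb E\operatorname{Tr}\varphi(\Pi A_{\rm s}\Pi)=\mathbb E\operatorname{Tr}\varphi(A_{\rm s}^{1/2}\Pi A_{\rm s}^{1/2})\ge\operatorname{Tr}\varphi(\alpha A_{\rm s}).\tag{19}
$$

*Error in Experiment 2.* Let $E=\hat A_2-A_{\rm b}$, and assume $\beta\le1/16$. From (11) and $\ell(x)\le\min(x^2,c_*x)$,

$$
\mathbb E\|E-A_{\rm s}\|^2\le\|A_{\rm s}\|^2+c_*\beta^{-1/2}\operatorname{Tr}A_{\rm b}+o(r),\qquad\mathbb E\operatorname{rank}E\le\tfrac12\operatorname{Tr}A_{\rm b}+o(r).
$$

Moreover, $2\langle E,A_{\rm s}\rangle\le8\|E\|_1\le\frac12\|E\|^2+32\operatorname{rank}E$. Hence $\mathbb E\|E\|^2\lesssim\beta^{-1/2}\operatorname{Tr}A_{\rm b}+o(r)$.

Each matrix entry lies outside the block of $\Pi$ with probability at most $2\delta$, independently of $E$. Using $\|x+y\|^2\le(1+\zeta)\|x\|^2+(1+1/\zeta)\|y\|^2$, we obtain

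$$
\mathbb E\|(\hat A_2-A)^\perp\|^2\le\mathbb E\|A_{\rm s}^\perp\|^2+8\delta^{5/4}\operatorname{Tr}A_{\rm s}+O(\delta^{1/8})\operatorname{Tr}A_{\rm b}+o(r).\tag{20}
$$

*Total error.* Combining (18)–(20) gives

$$
\mathbb E\|\hat A-A\|^2\le\Big(\max_{0\le a\le4}\psi_\delta(a)+8\delta^{5/4}\Big)\operatorname{Tr}A_{\rm s}+\big(\tfrac12+O(\delta^{1/8})\big)\operatorname{Tr}A_{\rm b}+o(r),
$$

where

$$
\psi_\delta(a)=a\Big[1-\Big(\alpha-\frac{\alpha^2}{(1-\beta)a^2}\Big)_+^2\Big].
$$

This function is continuously differentiable in $(\delta,a)$. At $\delta=0$ it equals $\ell(a)/a$, whose unique maximizer is $\theta$, and its $\delta$-derivative at $(0,\theta)$ is $-2\theta/9$. Therefore

$$
\max_a\psi_\delta(a)=c_*-\tfrac29\theta\delta+o(\delta).
$$

For a small fixed $\delta$, both coefficients in the total error are at most some $c'<c_*$. Since $\operatorname{Tr}A_{\rm s}+\operatorname{Tr}A_{\rm b}=r$ and $\varepsilon^2r=d^3/\sqrt{N_t}$, the theorem follows. ∎

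## VII. Conclusion

Water-filling makes a positive estimate physical while at most doubling its Frobenius error. This removes the dimensional prefactor from the bound of [1] at the same computational cost. We have also found the exact minimax risk of every design for large samples, and of symmetric designs when $d^4\ll\tau N_t/d\ll d^6$.

Two questions remain. We have not determined the best constant $c'$ over all designs. Our physical estimates attain the exact constants only through nearest-point projection, and we do not know whether a direct correction can attain them.

## Appendix: Spectrum of the least squares estimate

We use the notation (10). Put $Z=Y-A$, and for $0<y=\operatorname{Im}z\le1$ let

$$
\mathcal G=(z-Y)^{-1},\qquad\bar g=D^{-1}\mathbb E\operatorname{Tr}\mathcal G,\qquad\omega=z-\bar g .
$$

Note that $\|\mathcal G\|_\infty\le1/y$ and $\operatorname{Im}\omega\ge y$. The resolvent methods below are standard [20]. We need the errors in trace norm, using only the 2-design property.

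**Lemma 1.** *Let the design be symmetric and $r\ge d$. The matrix $\Lambda=\mathbb E[Z\mathcal G]-\bar g\,\mathbb E\mathcal G$ satisfies*

$$
\mathbb E\mathcal G=(\omega-A)^{-1}(I+\Lambda),\qquad\|\Lambda\|_1\lesssim y^{-4}\sqrt{d\min(r,D)} .
$$

*Moreover, $\operatorname{Var}(\operatorname{Tr}\mathcal G)\lesssim y^{-4}D$.*

*Proof.* The identity follows from $(z-A-Z)\mathcal G=I$.

*Design identities.* Let $\mathsf E$ denote the uniform average over the projectors $\Omega=P_{ij}\otimes R_m$. The two 2-design identities give

$$
\mathsf E[\operatorname{Tr}(B\Omega)\Omega]=\frac{B+I\otimes\operatorname{Tr}_1B+\operatorname{Tr}_2B\otimes I+\operatorname{Tr}(B)I}{D(d+1)(d'+1)}.\tag{21}
$$

Consequently,

$$
D^2\,\mathsf E|\operatorname{Tr}B\Omega|^2\le\|B\|_\star^2\triangleq\|B\|^2+\|\operatorname{Tr}_1B\|^2+\|\operatorname{Tr}_2B\|^2+|\operatorname{Tr}B|^2\le4\|B\|_1^2.\tag{22}
$$

In particular, $p=D\operatorname{Tr}(X\Omega)/\tau$ has $\mathsf Ep=1$ and $\mathsf Ep^2\le4$.

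*The noise.* For a copy $k$ with input $m$ and outcome $P_{ij}$, let

$$
W_k=\Big(P_{ij}-\frac I{d+1}\Big)\otimes\Big(R_m-\frac I{d'+1}\Big).
$$

For a lost copy, let $W_k=0$. Then $Z=\sum_kZ_k$, with independent terms

$$
Z_k=r^{-1}(1+1/d)(1+1/d')\,(W_k-\mathbb EW_k).
$$

The expected sum of a function $f(\Omega)$ over the detected copies is $Dr^2\,\mathsf E[pf]$. Since $\|W_k\|_1\le4$,

$$
\sum_k\mathbb E\|Z_k\|_1^2\lesssim D,\qquad\sum_k\mathbb E\|Z_k\|_1^3\lesssim D/r\le d.\tag{23}
$$

*The covariance map.* Let $\mathcal S(B)=\sum_k\mathbb E[Z_kBZ_k]$ and $\mathcal S_0(B)=D\,\mathsf E[p\operatorname{Tr}(B\Omega)\Omega]$.

For a detected copy, $\|W_k-\Omega\|_\infty\lesssim1/d$. Hence $\|W_kBW_k-\Omega B\Omega\|_1\lesssim\|B\|_\infty/d$, where $\Omega B\Omega=\operatorname{Tr}(B\Omega)\Omega$. For the centering terms, $\|\mathbb EW_k\|^2\le\sum_i(\operatorname{Tr}\sigma_mP_{ij})^2$, whose average over $j$ is at most $2\operatorname{Tr}\sigma_m/d$. Summing over the copies gives

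$$
\|\mathcal S(B)-\mathcal S_0(B)\|_1\lesssim d\|B\|_\infty .
$$

By (21) applied to $X$, $\|\mathcal S_0(I)-I\|_1\lesssim d$. By (22) and the Cauchy–Schwarz inequality, $\|\mathcal S_0(B)\|_1\le2\|B\|_\star$. Thus, for every scalar $b$,

$$
\|\mathcal S(B)-bI\|_1\lesssim\|B-bI\|_\star+d(\|B\|_\infty+|b|).\tag{24}
$$

*Removing one copy.* The matrix $\mathcal G_k=(z-Y+Z_k)^{-1}$ is independent of $Z_k$, and $\mathcal G=\mathcal G_k+\mathcal G_kZ_k\mathcal G$. Therefore $\mathbb E[Z_k\mathcal G]=\mathbb E[Z_k\mathcal G_kZ_k\mathcal G]$.

Replace the last $\mathcal G$ by $\mathcal G_k$, then replace $Z_k$ by an independent copy, and finally replace both factors $\mathcal G_k$ by $\mathcal G$. The middle replacement preserves the expectation. The other two cost $O(y^{-3}\mathbb E\|Z_k\|_1^3)$ in trace norm. By (23),

$$
\big\|\mathbb E[Z\mathcal G]-\mathbb E[\mathcal S(\mathcal G)\mathcal G]\big\|_1\lesssim y^{-3}d .
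$$

The Efron–Stein inequality in the Hilbert norm $\|\cdot\|_\star$ gives

$$
\mathbb E\|\mathcal G-\mathbb E\mathcal G\|_\star^2\le\sum_k\mathbb E\|\mathcal G-\mathcal G_k\|_\star^2\lesssim y^{-4}D,
$$

which includes the variance claim. With $B_0=\mathbb E\mathcal G-\bar gI$, these bounds and (24) yield

$$
\|\Lambda\|_1\lesssim y^{-3}d+y^{-1}\|B_0\|_\star .
$$

*Closing the estimate.* The matrix $B_0$ is traceless, so

$$
\|B_0\|_\star^2\le3d\|B_0\|_\infty\|B_0\|_1\le6dy^{-1}\|B_0\|_1 .
$$

The trivial bound $\|B_0\|_1\le2D/y$ proves the claim with $D$ in place of $\min(r,D)$. The identity in the lemma and $\operatorname{Tr}A=r$ also give

$$
\|B_0\|_1\le2\|\mathbb E\mathcal G-\omega^{-1}I\|_1\le2y^{-2}r+2y^{-1}\|\Lambda\|_1 .
$$

Hence $\|\Lambda\|_1\lesssim y^{-3}\sqrt{dr}+y^{-2}\sqrt{d\|\Lambda\|_1}$, which proves the claim with $r$. ∎

Let $g(z)=(z-\sqrt{z^2-4})/2$ be the Cauchy transform of the semicircle law. Below, $O^*$ hides an absolute constant and a fixed power of $1/y$.

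Put $e=\bar g-1/\omega$, so that $\omega+1/\omega=z-e$. If $|e|\le y/2$, the sign of $\operatorname{Im}\omega$ forces $1/\omega=g(z-e)$. Taylor's formula and $1-g'=1/(1-g^2)$ then give

$$
\bar g=g+\frac e{1-g^2}+O^*(|e|^2).\tag{25}
$$

If $|e|>y/2$, then (25) holds trivially.

**Corollary 1.** *If $X$ has rank one, $r\ge d$ and $d\to\infty$, then the empirical spectral distribution of $Y$ converges in probability to the semicircle law.*

*Proof.* Lemma 1 gives $e=O^*(d^{-1/2})$. Apply (25) and the variance bound. ∎

*Proof of Proposition 2.* Taking the trace in Lemma 1 gives

$$
De=\sum_i\frac{a_i}{\omega(\omega-a_i)}+O^*(\sqrt{dr}).
$$

Thus $e=O^*(r/D)$, and by (25), $\omega-1/g=g-\bar g=O^*(r/D)$. Define

$$
\phi_a(z)=\frac{ag^2}{(1-g^2)(1-ag)}=\partial_z\log(1-ag(z)),
$$

the usual contribution of one spike [21]. Substitute into (25), and use $\mathbb E\operatorname{Tr}Z\mathcal G=D\bar g^2+\operatorname{Tr}\Lambda$. With $\rho=\sqrt{dr}+r^2/D=o(r)$, we obtain

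$$
\mathbb E\operatorname{Tr}\mathcal G=Dg+\sum_i\phi_{a_i}+O^*(\rho),\qquad\mathbb E\operatorname{Tr}Z\mathcal G=Dg^2+2g\sum_i\phi_{a_i}+O^*(\rho).\tag{26}
$$

Let $f$ be smooth, compactly supported, and equal to a polynomial $f_0$ near $[-2,2]$. The Helffer–Sjöstrand formula states that

$$
f(Y)=-\frac1\pi\int\bar\partial\tilde f(z)\,(z-Y)^{-1}\,d^2z .
$$

The extension $\tilde f$ can be taken compactly supported in $|\operatorname{Im}z|\le1$ and equal to $f_0$ in a complex neighbourhood of $[-2,2]$, with $\bar\partial\tilde f$ vanishing to any prescribed order on $\mathbb R$. The errors in (26) therefore contribute $O_f(\rho)$. By Stokes' theorem, a main term $\chi$ contributes

$$
[z^{-1}](f_0\chi)+\sum_x(f-f_0)(x)\operatorname{Res}_x\chi.\tag{27}
$$

Here $[z^{-1}]$ denotes the Laurent coefficient at infinity, and $x$ runs over the poles outside $[-2,2]$.

The function $\phi_a$ has such a pole only if $a>1$. It lies at $x=a+1/a$ and has residue $1$, and $g(x)=1/a$. At infinity,

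$$
g=z^{-1}+z^{-3}+\cdots,\qquad\phi_a=az^{-2}+a^2z^{-3}+\cdots.
$$

Taking $f_0=0$ and using $A=Y-Z$ proves (12).

Now fix $\delta>0$. Choose a smooth odd $\eta$ that vanishes near $[-2,2]$, equals $x$ for large $|x|$, and is within $\delta$ of $\sqrt{x^2-4}$ for $x\ge2$. The function $\xi(x)=x-\eta(x)$ has compact support, and

$$
\|\eta(Y)-A\|^2=\operatorname{Tr}Z^2-2\operatorname{Tr}Z\xi(Y)+\operatorname{Tr}\xi(Y)^2 .
$$

By (24), $\mathbb E\operatorname{Tr}Z^2=D+O(d)$. Evaluate the other two terms by (27). The terms proportional to $D$ cancel. An eigenvalue $a\le1$ contributes $a^2$. An eigenvalue $a>1$, with $x=a+1/a$, contributes

$$
a^2+\xi(x)^2-x^2+\frac4a\eta(x)=\ell(a)+\big(\eta(x)-\sqrt{x^2-4}\big)^2 .
$$

At most $r$ eigenvalues exceed $1$. This proves the first part of (11), up to an error $\delta^2r+O_\delta(\rho)$.

For the second part, take $0\le f\le1$ with $f=1$ near $[-2,2]$ and $f\eta=0$. Then (27) gives

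$$
\mathbb E\operatorname{rank}\eta(Y)\le D-\mathbb E\operatorname{Tr}f(Y)\le\#\{i:a_i>1\}+O_\delta(\rho).
$$

Finally, let $\delta\to0$ slowly enough that the $O_\delta(\rho)$ terms remain $o(r)$. ∎
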